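# Data-dependent kernels from logarithmically many neighbours

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many data points, and how many edges, a graph-based semi-supervised learner needs in order to be accurate at every point. If each point has about $k$ close neighbours in a sample of size $n$, then all predictions of Laplacian-regularized learning lie within $O(\sqrt{\log n/k})$ of their infinite-data values. This is the error of a single local average, and it is optimal. The bound holds on arbitrary metric spaces and for arbitrary label sets, with no manifold, smoothness or spectral gap assumption. By the same method we show that sampling $O(n\epsilon^{-2}\log n)$ edges by effective resistance preserves a harmonic function to within $\epsilon$ at every vertex, which spectral approximation alone does not imply. For polynomially decaying similarities this yields all predictions of the complete similarity graph in nearly-linear time, in any dimension.

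## 1 Introduction

Graph-based semi-supervised methods join similar data points by edges and use the resulting Laplacian as a regularizer, or its inverse as a data-dependent kernel. Lever et al. (2011) showed how to use such a kernel in time nearly linear in the number of edges, by interpolating from a small subsample. Their motive was that a graph built on few points is unreliable, and their running time presupposes that a sparse graph is good enough. This leaves two questions. How many points does the graph need for its predictions to be right, and how many edges?

The difficulty is that a prediction is the outcome of a long random walk. Each step of the walk is perturbed by sampling, and the usual pointwise analysis adds these perturbations up. Even on a smooth $d$-dimensional manifold it therefore asks for about $n^{2/(d+2)}$ neighbours per point. Analyses that reach sparser graphs use the geometry of the data at all scales, or control only an average error (see Section 2).

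We prove that the perturbations do not accumulate. The whole walk is as accurate as its first step, however long it runs and whatever the large-scale shape of the data (Theorem 3.2). Our only hypothesis is local: each point should have about $k$ others that can take over its edges. Uniform consistency then holds when $k/\log n\to\infty$, and in general it fails otherwise. It follows that any data set can be replaced by a weighted subsample whose size is its covering number times $\epsilon^{-2}$ and a logarithm (Corollary 3.7).

The same argument applies when edges are sampled in place of points (Theorem 4.1). It gives an algorithm that takes raw points in $\mathbb R^d$ and returns every prediction of the complete similarity graph, to within $\epsilon$, in time $\widetilde O(nd/\epsilon^2)$ (Theorem 4.2).

### 1.1 Preliminaries

A *network* $\mathcal G$ is a finite graph with symmetric weights $w_{xz}\ge0$ and a set of *boundary* vertices carrying values in $[0,1]$. The other vertices are *interior*, and each is joined to the boundary by a path. We write $L\psi(z)=\sum_xw_{zx}(\psi(z)-\psi(x))$ for the Laplacian and $M$ for its interior block. The *harmonic function* $u$ takes the given boundary values and satisfies $Lu=0$ in the interior, so $0\le u\le1$. The *Green's function* of an interior vertex $v$ is $g=M^{-1}e_v\ge0$, extended by zero to the boundary.

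For an edge $e=xz$ put $\nabla_e\psi=\psi(x)-\psi(z)$. If $\psi$ vanishes on the boundary then
$$\sum_ew_e\nabla_e\psi\,\nabla_e\psi'=\sum_z\psi(z)\,L\psi'(z).$$
We also define
$$\Gamma_z(\psi,\psi')=\sum_{e\ni z}w_e\nabla_e\psi\,\nabla_e\psi',\qquad \operatorname{flux}_{\mathcal G}(\psi)=\sup_\theta\sum_{\psi(x)>\theta\ge\psi(z)}w_{xz}(\psi(x)-\psi(z)).$$
With $w(\mathcal G)$ the total edge weight, let
$$\kappa=w(\mathcal G)\max_v(M^{-1})_{vv},\qquad\Lambda=\log(1+2\kappa).$$
For $n$ vertices and polynomially related weights, $\Lambda=O(\log n)$.

We use Bernstein's inequality for martingales in discrete or continuous time (Freedman, 1975; Shorack and Wellner, 1986, Appendix B). If $Z$ starts at zero, has jumps of size at most $b$ and has predictable quadratic variation at most $V$, then $\Pr(|Z|\ge t)\le2\exp(-t^2/(2V+2bt))$. Throughout, $\delta,\epsilon,\tau\in(0,1/2]$.

## 2 Review of graph-based semi-supervised learning

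Let $\mu$ be a distribution on a measurable space $\mathcal X$ and let $W:\mathcal X^2\to[0,1]$ be a symmetric similarity. Supervision is described by a target $y:\mathcal X\to[0,1]$ and a weight $a:\mathcal X\to[\tau,1/\tau]$. All three functions are measurable. Given independent $x_1,\dots,x_n\sim\mu$, the predictor $f_n$ solves
$$\frac1n\sum_{i=1}^nW(x,x_i)\big(f_n(x)-f_n(x_i)\big)+a(x)\big(f_n(x)-y(x)\big)=0,\qquad x\in\mathcal X.\tag{1}$$
On the sample this is a linear system, and elsewhere it is the usual out-of-sample extension.

The main example is the following. Given any labeled points $(\xi_j,y_j)$, put
$$a(x)=\tau+\frac1n\sum_jW(x,\xi_j),\qquad a(x)y(x)=\frac1n\sum_jW(x,\xi_j)y_j.\tag{2}$$
Then $f_n$ is the minimum-norm interpolant of the labels for the regularizer $Q=L/n+\tau I$. This is the harmonic solution of Zhu et al. (2003) with a ridge, and it is the interpolant on which the construction of Lever et al. (2011) rests. Our bounds involve $\tau$ only through $\log(1/\tau)$. The ridge can thus be made negligible whenever the walk reaches a label in polynomial expected time.

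With infinitely many unlabeled points, (1) becomes
$$\mathcal Lf+a(f-y)=0,\qquad\mathcal Lf(x):=\int W(x,z)\big(f(x)-f(z)\big)\,d\mu(z).\tag{3}$$
By the contraction principle there is a unique bounded solution $f$. To interpret it, let a walk jump from $x$ to $dz$ at rate $W(x,z)\mu(dz)$ and be killed at rate $a(x)$. Then $f(x)$ is the expected value of $y$ at the place where the walk from $x$ dies.

The standard way to bound $\max_i|f_n(x_i)-f(x_i)|$ is to substitute $f$ into (1) and multiply the residual by the lifetime of the walk. For a fixed similarity on a general space, as in von Luxburg et al. (2008), this gives a bound polynomial in $1/\tau$. On a smooth manifold with bandwidth $h$ it gives $\sqrt{\log n/(nh^{d+2})}$, whereas the number of neighbours is $nh^d$. See Singer (2006) and Hein et al. (2007) for the residual, and García Trillos and Murray (2020) and Calder et al. (2023) for uniform bounds obtained along these lines.

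Sparser graphs have been reached in other ways. Variational methods give convergence in mean square (García Trillos and Slepčev, 2018). Quantitative homogenization gives optimal rates for homogeneous Euclidean point clouds (Armstrong and Venkatraman, 2023), and in that setting it says more than we do. Divol (2026) studies spectral stability on metric measure spaces. For edge sampling, the guarantees of Sadhanala et al. (2016) and Calandriello et al. (2018) concern average squared error.

## 3 A general bound on the sampling error

We treat $a$ as the similarity to an extra point $\partial$, and write $W(z,\partial)=a(z)$.

**Definition 3.1.** The problem has *$k$ neighbours with constant $D\ge1$* if for each $z\in\mathcal X$ there are measurable sets $B_1,\dots,B_J$, with $J\le D$ and each $\mu(B_j)\ge k/n$, such that:

(a) for every $x\in\mathcal X\cup\{\partial\}$ there is a $j$ with $W(z,x)\le D\,W(z',x)$ for all $z'\in B_j$;

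(b) if $J>1$, then $W\ge1/D$ on each $B_j\times B_{j+1}$, and $\int W(z,x)\,d\mu(x)\le Dk/n$.

For example, if $W=e^{-\operatorname{dist}/h}$ on a metric space and $a$ is given by (2), it is enough that every ball of radius $h$ has mass at least $k/n$. Further examples appear in Section 3.1. In this section $C$ denotes constants that depend only on $D$.

**Theorem 3.2.** *Suppose the problem has $k$ neighbours with constant $D$. With probability at least $1-\delta$,*
$$\max_{i\le n}|f_n(x_i)-f(x_i)|\le C\sqrt{\frac{\log(n/\tau\delta)}{k}}.$$
*For each fixed $v\in\mathcal X$ the same bound holds for $|f_n(v)-f(v)|$, with the same probability.*

We prove this by starting from a huge sample and deleting points one at a time, in the manner of the jackknife (Efron and Stein, 1981). To first order, each deletion changes the prediction by a product of gradients of $u$ and $g$. Such products are familiar from stochastic homogenization (Gloria and Otto, 2011), where they are estimated by elliptic regularity. We use instead the following inequalities, which hold in every network. The logarithmic test function goes back to Moser (1961). Schild et al. (2018) prove a related bound on electrical flows.

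**Lemma 3.3.** *Let $\hat g=g+1/(2w(\mathcal G))$. Then $\operatorname{flux}_{\mathcal G}(g)\le1$, and*
$$\sum_{e=xz}w_e\big(g(x)+g(z)\big)(\nabla_eu)^2\le\tfrac14,\qquad\sum_{e=xz}w_e\big(\hat g(x)+\hat g(z)\big)(\nabla_eu)^2\le\tfrac54,\tag{4}$$
$$\sum_ew_e\nabla_eg\,\nabla_e\log\hat g\le\Lambda,\qquad\sum_ew_e|\nabla_eg|\,|\nabla_eu|\le\sqrt\Lambda.\tag{5}$$

*Proof.* For $\theta\ge0$, the flux across level $\theta$ is the sum of $Lg=e_v$ over $\{g>\theta\}$, which is at most one. For $\theta<0$ it is zero.

Let $u_2\le u$ be the harmonic function whose boundary values are the squares of those of $u$. Then $u_2-u^2$ vanishes on the boundary, and $L(u_2-u^2)(z)=\Gamma_z(u,u)$ in the interior. Hence
$$\sum_zg(z)\Gamma_z(u,u)=u_2(v)-u(v)^2\le u(v)-u(v)^2\le\tfrac14.$$
This is the first part of (4). Replacing $g$ by $\hat g$ adds at most one.

The function $\log(2w(\mathcal G)\hat g)$ vanishes on the boundary, so the first sum in (5) equals $\log(1+2w(\mathcal G)g(v))\le\Lambda$. For $s,t>0$ we have $(s-t)^2/(s+t)\le\frac12(s-t)(\log s-\log t)$. Cauchy–Schwarz therefore bounds the last sum by $(\frac54\cdot\frac\Lambda2)^{1/2}$. □

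Call an interior vertex $z$ *$\alpha$-redundant* if every $\psi$ that vanishes on the boundary satisfies
$$\min_t\sum_{x\ne z}w_{zx}|\psi(x)-t|\le\alpha\operatorname{flux}_{\mathcal G-z}(\psi).\tag{6}$$
Informally, at most a fraction $\alpha$ of any current passes through $z$. The next lemma is the main step. Its bounds on sums over all vertices involve the size of the network only through $\Lambda$.

**Lemma 3.4.** *Suppose every interior vertex has an edge to the boundary and is $\alpha$-redundant, where $\alpha(1+\Lambda)\le1$. Let $u^z$ be the harmonic function of $\mathcal G-z$. Then $\|u^z-u\|_\infty\le\alpha$ for every interior $z$. Moreover, $Y_z=u^z(v)-u(v)$ satisfies*
$$\sum_{z\ne v}Y_z^2\le50\alpha,\qquad\Big|\sum_{z\ne v}Y_z-\sum_z\Gamma_z(g,u)\Big|\le12\alpha(1+\Lambda),$$
*where the sums run over interior vertices.*

*Proof.* Fix $z$. Give functions on its neighbours, boundary neighbours included, the inner product $\langle\varphi,\varphi'\rangle=\sum_xw_{zx}\varphi(x)\varphi'(x)$. Call $\varphi$ centred if $\langle\varphi,1\rangle=0$. Let $G_z$ be the inverse of the interior Laplacian block of $\mathcal G-z$, extended by zero, and put
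$$S\varphi(x')=\sum_xG_z(x',x)\,w_{zx}\,\varphi(x).$$
Each row of $G_z$ has flux at most one in $\mathcal G-z$. For centred $\varphi$ we may subtract any constant from that row, so (6) gives $\|S\varphi\|_\infty\le\alpha\|\varphi\|_\infty$.

Let $T\varphi$ be $S\varphi$, restricted to the neighbours of $z$ and then centred. On centred functions $T$ is self-adjoint and has sup-norm at most $2\alpha$. Its eigenvalues are therefore at most $2\alpha$ in absolute value, and so is its norm for $\langle\cdot,\cdot\rangle$.

The function $\dot u=u-u(z)$ is centred. At an interior $x\ne z$ we have $L_{\mathcal G-z}u(x)=-w_{zx}\dot u(x)$. Thus $u^z=u+S\dot u$, which proves the first claim.

Now let $z\ne v$. Then $\dot g=g-g(z)$ is centred too, and in the same way $G_z(v,\cdot)=g+S\dot g$. Therefore
$$Y_z=\langle g+S\dot g,\dot u\rangle=I_z+J_z,\qquad I_z=\Gamma_z(g,u),\quad J_z=\langle\dot g,T\dot u\rangle.$$

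*First-order terms.* By (6) there is a $t$ with $\langle|g-t|,1\rangle\le\alpha$. Since $g(z)$ is the mean of $g$ over the neighbours, $\langle|\dot g|,1\rangle\le2\alpha$. By Cauchy–Schwarz,
$$I_z^2\le2\alpha\sum_xw_{zx}|\dot g(x)|\,\dot u(x)^2\le2\alpha\sum_xw_{zx}\big(g(x)+g(z)\big)\dot u(x)^2.$$
Each edge occurs for at most two $z$, so (4) gives $\sum_{z\ne v}I_z^2\le\alpha$. At the vertex $v$ itself, $|\Gamma_v(g,u)|=|\langle g-t,\dot u\rangle|\le\alpha$ for a suitable $t$.

*Second-order terms.* First, $|J_z|=|\langle g-t,T\dot u\rangle|\le2\alpha^2$. To sum these terms, let $r(x)=\hat g(x)/\hat g(z)$ and split $\dot g=g_1+g_2$, where
$$g_1=\hat g(z)\min(r-1,1),\qquad g_2=\hat g(z)(r-2)_+.$$
For $r>0$, both $\min(r-1,1)^2$ and $(r-2)_+$ are at most $2(r-1)\log r$. With $\Lambda_z=\Gamma_z(g,\log\hat g)$ this gives $\langle g_1,g_1\rangle\le2\hat g(z)\Lambda_z$ and $\langle g_2,1\rangle\le2\Lambda_z$. Use the Hilbert norm of $T$ for $g_1$ and its sup-norm for $g_2$:
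$$|J_z|\le2\alpha\sqrt{2\hat g(z)\Lambda_z\,\Gamma_z(u,u)}+4\alpha\Lambda_z\le\alpha\big(\hat g(z)\Gamma_z(u,u)+6\Lambda_z\big).$$
By (4) and (5), $\sum_{z\ne v}|J_z|\le\alpha(2+12\Lambda)$. Together with the bound at $v$, this proves the last claim. Finally,
$$\sum_{z\ne v}Y_z^2\le2\alpha+4\alpha^3(2+12\Lambda)\le50\alpha.\qquad\square$$

We apply this to the following networks. Fix $v\in\mathcal X$ and an infinite i.i.d. sequence $x_1,x_2,\dots$ from $\mu$. For $s>0$, let $\mathcal G_N(s)$ have interior vertices $v,x_1,\dots,x_N$, joined with weights $W$. It has two boundary vertices, with values $0$ and $1$, joined to each interior $z$ with weights $sa(z)(1-y(z))$ and $sa(z)y(z)$. The next lemma is proved in the appendix.

**Lemma 3.5.** *Let $\alpha_N=Cn/(kN)$. Let $E_N$ be the event that every interior vertex of $\mathcal G_N(N-1)$ and of $\mathcal G_N(N)$ is $\alpha_N$-redundant. If $k\ge C\log(n/\delta)$, then with probability at least $1-\delta$ the event $E_N$ holds for all $N\ge n-1$.*

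*Proof of Theorem 3.2.* We may assume that $k$ exceeds a large multiple of $\log(n/\tau\delta)$, since otherwise the claim is trivial. Note that $k\le n$.

In $\mathcal G_N(s)$ with $s\in\{N-1,N\}$, the total weight is $O(N^2/\tau)$ and each diagonal entry of $M^{-1}$ is at most $1/(s\tau)$. So $\Lambda=O(\log(N/\tau))$, and $\alpha_N(1+\Lambda)\le1$ for all $N\ge n-1$. Lemma 3.4 therefore applies on $E_N$.

Let $F_N(s)=u(v)$ in $\mathcal G_N(s)$. On the interior, $(L_0+sA)u=sAy$, where $L_0$ is the Laplacian of the weights $W$ and $A=\operatorname{diag}(a)$. Differentiating in $s$ gives
$$(L_0+sA)u'=A(y-u),\qquad(L_0+sA)u''=-2Au'.$$
The matrix $(L_0+sA)^{-1}sA$ is stochastic, so
$$|F_N'(s)|\le1/s,\qquad|F_N''(s)|\le2/s^2.\tag{7}$$
The sum of $w_e\nabla_eg\,\nabla_eu$ over all edges is zero. The sum $\sum_z\Gamma_z(g,u)$ counts interior edges twice and boundary edges once, so it equals minus the sum over boundary edges:
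$$\sum_z\Gamma_z(g,u)=s\sum_zg(z)a(z)\big(y(z)-u(z)\big)=sF_N'(s).\tag{8}$$

Let $\mathcal F_N$ be generated by the unordered sample $\{x_1,\dots,x_N\}$ together with $x_{N+1},x_{N+2},\dots$. These $\sigma$-fields increase as $N$ decreases, and $E_N\in\mathcal F_N$. Given $\mathcal F_N$, the point $x_N$ is a uniformly random member of the unordered sample. Applying Lemma 3.4 to $\mathcal G_N(N-1)$, write
$$\Delta_N:=F_{N-1}(N-1)-F_N(N)=\big[F_N(N-1)-F_N(N)\big]+Y_{x_N}.$$
The bracket is $\mathcal F_N$-measurable, and by (7) it equals $-F_N'(N-1)+O(N^{-2})$. On $E_N$, Lemma 3.4 and (8) give
$$\mathbb E[Y_{x_N}\mid\mathcal F_N]=\tfrac{N-1}{N}F_N'(N-1)+O\big(\alpha_N\log(N/\tau)/N\big).$$
The derivative terms cancel up to $O(N^{-2})$. So on $E_N$,
$$|\mathbb E[\Delta_N\mid\mathcal F_N]|\le\frac{Cn\log(N/\tau)}{kN^2},\qquad\operatorname{Var}(\Delta_N\mid\mathcal F_N)\le\frac{Cn}{kN^2},\qquad|\Delta_N-\mathbb E[\Delta_N\mid\mathcal F_N]|\le\frac Ck.$$
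Summed over $N\ge n$, the means contribute at most $C\log(n/\tau)/k$ and the variances at most $C/k$.

Apply Bernstein's inequality to the martingale with differences $1_{E_N}(\Delta_N-\mathbb E[\Delta_N\mid\mathcal F_N])$, and use Lemma 3.5. For $N_0\in\{n-1,n\}$ and any $N_1>n$, with probability at least $1-\delta/2$,
$$|F_{N_0}(N_0)-F_{N_1}(N_1)|\le C\sqrt{\log(n/\tau\delta)/k}.\tag{9}$$

Next, $F_N(N)\to f(v)$ in probability. Indeed, substitute $f$ into $(L_0/N+A)u=Ay$. By (3), Hoeffding's inequality and a union bound, the largest residual tends to zero in probability. The inverse of $L_0/N+A$ has sup-norm at most $1/\tau$. Taking $N_1$ large, we conclude that (9) holds with $f(v)$ in place of $F_{N_1}(N_1)$, with probability at least $1-\delta$.

For fixed $v$, the values $F_n(n)$ and $f_n(v)$ are the same weighted average, over the neighbours of $v$, of $u$ and of $u^v$. By Lemma 3.4 they differ by at most $\alpha_n$ on $E_n$.

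For a sample point, condition on $x_i$ and take it as $v$, with the other $n-1$ points as the sample. Then $f_n(x_i)=F_{n-1}(n)$, which by (7) is within $1/(n-1)$ of $F_{n-1}(n-1)$. Replacing $\delta$ by $\delta/n$ and taking a union bound over $i$ completes the proof. □

### 3.1 Interpreting the number of neighbours

Call a set $B$ *homogeneous* if $W(z,x)\le DW(z',x)$ for all $z,z'\in B$ and all $x\in\mathcal X\cup\{\partial\}$. Definition 3.1 holds with $J=1$ if every point lies in a homogeneous set of mass at least $k/n$. If $a$ is constant or is given by (2), the inequality for $x=\partial$ follows from the others.

On any metric space, sets of diameter $h$ are homogeneous for $W=e^{-\operatorname{dist}/h}$ with $D=e$, and for $W=(1+\operatorname{dist}^2/h^2)^{-q}$ with $D=3^q$. Dimension plays no role.

For the Gaussian similarity $e^{-\operatorname{dist}^2/h^2}$ with at most $n$ labels, replace $W$ by $\max(W,\tau/n)$. This changes $f$ and $f_n$ by $O(1/n)$, and it makes sets of diameter $h/\sqrt{\log(n/\tau)}$ homogeneous with $D=e^2$.

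A distribution with thin tails has no lower bound on the mass of its neighbourhoods. Such regions matter only insofar as the walk visits them. The following is proved in the appendix.

**Corollary 3.6.** *Let $\mu$ be arbitrary, and let $U$ be a countable union of homogeneous sets, each of mass at least $k/n$. For $v\in U$, let $\pi(v)$ be the probability that the walk of (3), started at $v$, leaves $U$ before it dies. Then*
$$\mathbb E|f_n(v)-f(v)|\le C\sqrt{\log(n/\tau)/k}+2\pi(v).$$

#### 3.1.1 Specialization to manifolds

Let $\mathcal X$ be a compact connected $d$-dimensional submanifold or Lipschitz domain, with a density $p$ bounded above and below. Let $W=\omega(\|x-z\|/h)$, where $\omega\le1$ is nonincreasing, compactly supported and positive near zero, and let $h$ be small.

Take the $B_j$ to be balls of radius $ch$, for a small constant $c$. Choose their centres to form a chain, with steps at most $ch$, that passes within $ch$ of every point in range of $z$. Boundedly many balls suffice, and Definition 3.1 holds with $k\asymp nh^d$. For $a$ as in (2), condition (a) at $\partial$ follows by choosing the ball that serves the largest share of the sum.

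The sampling error is thus $O(\sqrt{\log(n/\tau)/(nh^d)})$. This gains a factor $h$ over the maximum principle bound of Section 2, and it needs no continuity of $p$ or $y$ and no condition on the labeled set.

### 3.2 Subsampling an arbitrary data set

If we may choose the sample ourselves, no assumption on the density is needed.

**Corollary 3.7.** *Let $X$ be any set of $N$ points, partitioned into $\mathcal N$ homogeneous cells, and let $f_X$ solve (1) on all of $X$. Let $c(x)$ be the fraction of $X$ that lies in the cell of $x$. Draw*
$$\widehat n=\lceil C\mathcal N\epsilon^{-2}\log(N/\tau\delta\epsilon)\rceil$$
*points independently, each by choosing a uniform cell and then a uniform point in it. Let $\widehat f$ solve (1) on these points, with weight $\mathcal Nc(x_i)/\widehat n$ in place of $1/n$. Then with probability at least $1-\delta$, $|\widehat f-f_X|\le\epsilon$ at all $N$ points.*

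*Proof.* Let $\mu$ be the sampling distribution. Put $W'(x,z)=c(x)c(z)W(x,z)$ and $a'=ca/\mathcal N\ge\tau/N^2$. For $(\mu,W',a')$, equations (3) and (1) are the equations for $f_X$ and $\widehat f$, multiplied by $c(x)/\mathcal N$. The cells remain homogeneous and each has mass $1/\mathcal N$, so $k=\widehat n/\mathcal N$. Apply Theorem 3.2 to each $v\in X$ with failure probability $\delta/N$. □

## 4 Complexity analysis

The graph in (1) may have $n^2$ edges. We now show that the sampling rule of Spielman and Srivastava (2011) preserves predictions pointwise. Let $R_e$ be the effective resistance across $e$ when all boundary vertices are identified. By Rayleigh monotonicity it is at most the resistance in the unlabeled graph, so the sampling can be done before any label is seen.

**Theorem 4.1.** *Let $\mathcal G$ be a network with $n$ interior vertices and $m$ edges, and let $k\ge C\log(n/\delta)$, where $C$ is an absolute constant. Keep each edge independently with probability $p_e\ge\min(1,kw_eR_e)$, and give it weight $w_e/p_e$. With probability at least $1-\delta$, the harmonic function $\tilde u$ of the result satisfies*
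$$\|\tilde u-u\|_\infty\le C\sqrt{\frac{\log(n/\delta)}k}+C\,\frac{\sqrt{\log(2m\kappa)}}k.$$

Since $\sum_ew_eR_e=n$, for polynomially related weights $O(n\epsilon^{-2}\log n)$ edges give error $\epsilon$ at every vertex. The proof sparsifies gradually, as in Kyng et al. (2017).

*Proof.* Discard edges between boundary vertices. Let time $s$ increase to $0$. An edge with $p_e<1$ becomes *active* at time $\log p_e$. From then on it has weight $e^sw_e/p_e$ and is deleted at rate one, independently of the other edges. The process starts at $\mathcal G$, ends with the law of the sampled network, and preserves the expectation of every weight. Let $M_s$ be its interior Laplacian block.

The matrix Chernoff bound (Tropp, 2012) concerns independent positive semi-definite $n\times n$ matrices, of norm at most $b$, whose sum has mean $I$. It states that the sum has an eigenvalue below $1/2$ with probability at most $ne^{-1/(8b)}$. Apply it to $M^{-1/2}M_{-j}M^{-1/2}$ for $j=0,1,\dots$, with $b=e^{-j}/k$, splitting deterministic terms into small pieces. With probability at least $1-\delta/2$, we get $M_{-j}\succeq M/2$ for all $j$.

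Since $M_s\succeq M_{\lceil s\rceil}/e$, it follows that $M_s\succeq M/6$ for all $s$. Stop the process if this inequality fails.

Before stopping, an active edge has leverage (current weight times current resistance)
$$\ell_e\le\alpha_s:=6e^s/k\le1/2.$$
Its weight is at most $1/(kR_e)\le w(\mathcal G)$. The current value of $\Lambda$ is therefore at most $\Lambda_*=O(\log(2m\kappa))$.

Fix $v$, and let $I_e=w_e\nabla_eg\,\nabla_eu$, computed in the current network. By symmetry of $M_s^{-1}$, $\nabla_eg$ is the potential at $v$ of a unit current between the ends of $e$. By the maximum principle, its absolute value is at most the current resistance across $e$. So $w_e|\nabla_eg|\le\ell_e$. By (4) and (5), the active edges then satisfy
$$|I_e|\le\alpha_s,\qquad\sum I_e^2\le\alpha_s/4,\qquad\sum|I_e|\le\sqrt{\Lambda_*}.$$

The growth of the active weights moves $u(v)$ at speed $-\sum I_e$. By the Sherman–Morrison formula, deleting $e$ changes $u(v)$ by $I_e/(1-\ell_e)$. So $u(v)$ is a martingale plus a drift of speed $\sum I_e\ell_e/(1-\ell_e)$.

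The total drift is at most $\int2\alpha_s\sqrt{\Lambda_*}\,ds\le12\sqrt{\Lambda_*}/k$. The martingale has jumps at most $12/k$ and predictable quadratic variation at most $\int\alpha_s\,ds\le6/k$. Bernstein's inequality and a union bound over $v$ finish the proof. □

For polynomially decaying similarities the edges can be sampled without forming the graph, as Alman et al. (2020) and Quanrud (2021) showed for spectral approximation. The following is proved in the appendix.

**Theorem 4.2.** *Fix an integer $q\ge1$. Let $\omega>0$ be nonincreasing, with $\omega(ct)\ge c^{-q}\omega(t)$ for $c\ge1$. Take any $n$ points in $\mathbb R^d$ whose largest and smallest distances have ratio $n^{O(1)}$, and label any nonempty subset with values in $[0,1]$. The harmonic solution on the complete graph with weights $\omega(\|x-z\|)$ can be computed to within $\epsilon$ at every point, with probability at least $1-1/n$, in expected time $\widetilde O(nd/\epsilon^2)$.*

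Here $\widetilde O$ hides powers of $\log(n/\epsilon)$, and arithmetic operations and evaluations of $\omega$ have unit cost.

The usual route to a pointwise guarantee is to solve the linear system to high accuracy, and that route is closed here. For $\omega(t)=1/(1+t^2)$, Alman et al. (2020, Corollary 1.7) rule out almost-linear time high-accuracy Laplacian solvers in high dimension, assuming the strong exponential time hypothesis.

### 4.1 Higher order regularizers, diffusion kernels and renormalized weights

The other standard graph kernels inherit the bound of Theorem 3.2. Write $\mathcal L_n=L/n$ for the sample Laplacian. In the next statement, which is proved in the appendix, functions are restricted to the sample.

**Corollary 4.3.** *Suppose the problem has $k$ neighbours with constant $D$ when $a$ is constant. Let $t\ge2$, let $p\ge1$ be an integer, and put $\varepsilon_t=C\sqrt{\log(nt)/k}$. For every measurable $y$ with $|y|\le1$,*
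$$\mathbb E\|(I+t\mathcal L_n)^{-p}y-(I+t\mathcal L)^{-p}y\|_\infty\le p\,\varepsilon_t,\qquad\mathbb E\|e^{-t\mathcal L_n}y-e^{-t\mathcal L}y\|_\infty\le C\varepsilon_t\log^2t.$$

So with polylogarithmically many neighbours, the walk on the sample gives the right expectation to a fixed test function from every starting point, at any polynomial time scale.

In practice weights are often renormalized, for instance by estimated degrees. The following bound is deterministic, so the renormalization may depend on the data.

**Proposition 4.4.** *Multiplying each weight $w_e$ of a network by $e^{\zeta_e}$, where $|\zeta_e|\le\zeta\le1$, changes $u$ by at most $\zeta\sqrt{\log(1+15\kappa)}$ at every vertex.*

*Proof.* Along the path $w_ee^{s\zeta_e}$, $0\le s\le1$, the derivative of $u(v)$ is $-\sum_e\zeta_eI_e$, and $\kappa$ grows by a factor of at most $e^2$. Apply (5). □

## 5 Sharpness

**Proposition 5.1.** *Let $k$ divide $n$, with $\log n\le k\le\sqrt n$. There is a problem with $k$ neighbours, $D=1$ and $\tau=k/n$, for which $\max_i|f_n(x_i)-f(x_i)|\ge c\sqrt{\log n/k}$ with probability tending to one. Here $c>0$ is absolute.*

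*Proof.* Let $\mu$ be uniform on $\{1,\dots,n/k\}\times\{0,1\}$. Call the first coordinate the cell, and let $y$ be the second. Put $W=1$ within cells, $W=0$ between cells, and $a=k/n$. Then $f=\frac14+\frac y2$.

Summing (1) over the sample points of a cell shows that $f_n$ and $y$ have the same sample mean $\bar y$ there. The sample mean of $f_n-f$ on the cell is therefore $(\bar y-\frac12)/2$.

With probability at least $1-1/k$ no cell is empty, and at least half of the cells always contain at most $2k$ points. Given the counts, the cells are independent. For small $c$, the standard lower bound on binomial tails shows that each such cell has $|\bar y-\frac12|\ge2c\sqrt{\log n/k}$ with probability $\Omega(n^{-1/4})$. There are at least $\sqrt n/2$ of them. □

Theorem 4.1 does not follow from spectral approximation. Take a complete graph with one unlabeled vertex $v$, and label half of the rest $0$ and half $1$. Delete the edges from $v$ to the first half and double those to the second. The Laplacian changes by a spectral factor $1\pm O(n^{-1/2})$, while the prediction at $v$ moves from $1/2$ to $1$.

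It is also necessary that the labels be fixed independently of the sampling. Given a sparse subgraph of the complete graph, take a vertex of low degree, and label its neighbours $1$ and all other vertices $0$. The error at that vertex is close to one.

## 6 Conclusions

Laplacian-regularized learning is as stable under sampling as a local average. Order $\epsilon^{-2}\log n$ neighbours per point, or sampled edges per vertex, make every prediction correct to within $\epsilon$, whatever the global geometry of the data. For polynomially decaying similarities this gives nearly-linear running time from the raw points, in any dimension.

Some cases remain outside our results. Theorem 3.2 takes the similarity to be fixed in advance, so it does not cover nearest-neighbour graphs with hard, data-dependent cutoffs. Corollary 4.3 covers smoothing with iterated Laplacians but not interpolation with them, for which there is no maximum principle.

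## A Proofs

### A.1 Proof of Lemma 3.5

*Proof.* Put $K=kN/(4n)$. Fix an interior vertex $z$ and condition on its position. Let $S_j$ be the set of other sample points that lie in $B_j$. By Chernoff bounds, except with probability $(D+1)e^{-K/4}$, every $|S_j|\ge K$ and, if $J>1$, the interior edges at $z$ have total weight at most $8DK+1$. Summed over $z$ and over $N\ge n-1$, these failure probabilities total at most $Cn^2e^{-k/64}\le\delta$.

Assume these bounds. Let $\psi$ vanish on the boundary, and let $\Phi$ be its flux in $\mathcal G_N(s)-z$. Regard the two boundary vertices as a single vertex $\partial$. Using (a), partition the neighbours of $z$ into sets $X_j$ such that $w_{zx}\le Dw_{z'x}$ for $x\in X_j$ and $z'\in S_j\setminus\{x\}$. Let $t_j$ be a median of $\psi$ on $S_j$.

At least $K/2$ points $z'\in S_j$ have $\psi(z')\le t_j$. Their edges to the points $x\in X_j$ with $\psi(x)>t_j$ all cross level $t_j$. Therefore
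$$\frac K{2D}\sum_{x\in X_j}w_{zx}(\psi(x)-t_j)_+\le\Phi.$$
A level just below $t_j$ gives the same bound for the negative parts. Hence
$$\sum_{x\in X_j}w_{zx}|\psi(x)-t_j|\le4D\Phi/K.$$
This proves (6) when $J=1$.

Suppose $J>1$ and, say, $t_j>t_{j+1}$. By (b), at least $K^2/4$ edges of weight at least $1/D$ run from $\{\psi\ge t_j\}$ to $\{\psi\le t_{j+1}\}$. So $|t_j-t_{j+1}|\le4D\Phi/K^2$ for every $j$. Take $t$ to be the median belonging to the class that contains $\partial$. Then
$$\sum_xw_{zx}|\psi(x)-t|\le\frac{4D^2\Phi}K+(8DK+1)\frac{4D^2\Phi}{K^2}=O(D^3\Phi/K).\qquad\square$$

### A.2 Proof of Corollary 3.6

*Proof.* We may assume $k\ge C\log n$. Let $n'$ be the number of sample points in $U$, and let $\bar n=n\mu(U)\ge k$. Except with probability $1/n$,
$$|n'/\bar n-1|\le C\sqrt{\log n/k}\le1/2.$$
Condition on such an $n'$ and on the points outside $U$. Put $b(x)=\frac1n\sum_{x_i\notin U}W(x,x_i)$.

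For $\iota\in\{0,1\}$, let $f_n^\iota$ solve (1) on $U$ with the outside points clamped to $\iota$. By the maximum principle, $f_n^0\le f_n\le f_n^1$. Each $f_n^\iota$ is the predictor for $n'$ points from $\mu(\cdot\mid U)$, with weight $(n/n')(a+b)$ and target $(ay+\iota b)/(a+b)$. This problem has $k/2$ neighbours.

By Theorem 3.2, except with probability $1/n$, the value $f_n^\iota(v)$ is within $C\sqrt{\log(n/\tau)/k}$ of the solution of (3) for the measure $\mu|_U$ and the weight $(\bar n/n')(a+b)$. As in (7), dropping the factor $\bar n/n'$ changes that solution by at most $|\log(\bar n/n')|$. Call the result $f_b^\iota$.

Let $f_U$ solve (3) for $\mu|_U$, $a$ and $y$. Let $(Z_s)$ be the corresponding walk from $v$, with lifetime $\sigma$. The additional killing at rate $b$ takes effect with probability
$$\pi_b=1-\mathbb E_Z\exp\Big(-\int_0^\sigma b(Z_s)\,ds\Big),$$
so $|f_b^\iota(v)-f_U(v)|\le\pi_b$. The unconditional mean $\bar b=\mathbb Eb$ is the rate at which the full walk leaves $U$. Thus also $|f(v)-f_U(v)|\le\pi_{\bar b}=\pi(v)$. Since $\pi_b$ is concave in $b$, we have $\mathbb E\pi_b\le\pi(v)$. Adding the errors gives the claim. □

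### A.3 Proof of Theorem 4.2

*Proof.* We use the hash of Datar et al. (2004), in the way Backurs et al. (2018) and Quanrud (2021) use random projections. For a scale $r$, project the points on $q$ independent standard Gaussian vectors. Cut $\mathbb R^q$ into buckets by a randomly shifted grid of side $4qr$. Two points at distance at most $r$ are separated with probability at most $1/4$. Two points at distance $\rho$ share a bucket with probability at most $\min(1,4qr/\rho)^q$.

Consider an edge $e=xz$ of length $\rho\in(r/2,r]$. Put $N_e=\sum_{x'}\min(1,\rho/\|x-x'\|)^q$, where the term $x'=x$ equals one. The edge $e$ and the paths $x,x',z$ are edge-disjoint, so
$$\frac1{R_e}\ge w_e+\frac12\sum_{x'\ne x,z}\omega(\|x-x'\|+\rho)\ge2^{-q-1}w_eN_e.$$
The bucket $B$ of $x$ has expected size at most $(8q)^qN_e$. So with probability at least $1/2$ it contains $z$ and has size at most $4(8q)^qN_e$. In that case $w_eR_e\le C_q/|B|$, where $C_q=2^{q+3}(8q)^q$.

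Draw $O(\log n)$ hashes for each of the $O(\log n)$ dyadic scales. With probability at least $1-1/(3n)$, every edge has a hash for which this event occurs.

Condition on the hashes, and let $k=C\epsilon^{-2}\log n$. In every bucket $B$ of every hash, select each pair independently with probability $\min(1,C_qk/|B|)$. Keep the edges selected at least once. Edges are then kept independently, with probabilities $p_e\ge\min(1,kw_eR_e)$.

The expected number of selections is $O(nk\log^2n)$, and geometric skipping generates them in proportional time. For each kept edge, $w_e$ and $p_e$ are computed in time $O(d+\log^2n)$.

The weights are polynomially related, so $\kappa=n^{O(1)}$ and Theorem 4.1 gives error at most $\epsilon/2$. The solver of Koutis et al. (2011) solves a diagonally dominant system with $s$ nonzero entries, to relative error $\eta$ in the energy norm, in expected time $\widetilde O(s\log(1/\eta))$. By the proof of Theorem 4.1 the sampled system has polynomial condition number. So $\eta=\epsilon n^{-O(1)}$ adds at most $\epsilon/2$ at every vertex. □

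### A.4 Proof of Corollary 4.3

*Proof.* Let $P=(I+t\mathcal L)^{-1}$ and $P_n=(I+t\mathcal L_n)^{-1}$. Both are contractions in sup-norm. Theorem 3.2 with $a\equiv1/t$ gives, for every fixed bounded $\psi$,
$$\mathbb E\|(P_n-P)\psi\|_\infty\le\varepsilon_t\|\psi\|_\infty.\tag{10}$$
The first claim follows from $P_n^p-P^p=\sum_{j<p}P_n^j(P_n-P)P^{p-1-j}$.

For the second claim, put $q=2+\log t$. We first show that
$$\|\mathcal Le^{-s\mathcal L}\|_{\infty\to\infty}\le C\sqrt q/s,\qquad0<s\le t.\tag{11}$$
A symmetric Markov semigroup is analytic and contractive on $L^q$ in the sector $|\arg s|<\arccos|1-2/q|$ (Liskevich and Perelmuter, 1995). For $|\psi|\le1$, Cauchy's estimate then shows that $\phi_s=\mathcal Le^{-s\mathcal L}\psi$ has $\|\phi_s\|_{L^q(\mu)}\le\sqrt q/s$.

Fix $x$ and let $\beta=\int W(x,z)\,d\mu(z)$. We always have $|\phi_s(x)|\le2\beta$, which suffices if $\beta\le1/t$. Otherwise use
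$$\partial_s\phi_s(x)=-\beta\phi_s(x)+\int W(x,z)\phi_s(z)\,d\mu(z).$$
By Hölder's inequality the integral is at most $\beta^{1-1/q}\|\phi_s\|_q\le e\beta\sqrt q/s$ in absolute value. Integrating from $s/2$ to $s$ gives $|\phi_s(x)|\le2\beta e^{-\beta s/2}+2e\sqrt q/s$, which proves (11). The same argument applies to $\mathcal L_n$, with the empirical measure in place of $\mu$.

Both Laplacians have sup-norm at most $2$. Combined with (11), this gives $\|P^{-1}e^{-s\mathcal L}\|_{\infty\to\infty}\le C\sqrt q\,t/(1+s)$, and likewise for the sample. Duhamel's formula reads
$$e^{-t\mathcal L_n}y-e^{-t\mathcal L}y=\frac1t\int_0^te^{-(t-s)\mathcal L_n}P_n^{-1}\,(P_n-P)\,P^{-1}e^{-s\mathcal L}y\,ds.$$
The function $P^{-1}e^{-s\mathcal L}y$ is deterministic, so (10) applies to it. The expected sup-norm is thus at most
$$Cq\,\varepsilon_t\int_0^t\frac{t\,ds}{(1+s)(1+t-s)}\le C\varepsilon_t\log^2t.\qquad\square$$
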